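\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{A Note on Market Segmentation and Bertrand Competition with Infinitely Many Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Zhang and Zhao (2026) prove that no market segmentation gives positive profit to finitely many Bertrand competitors when willingness to pay is bounded. This note determines how far finiteness can be relaxed. We consider a connected network of countably many firms, each with finitely many rivals and a finite mass of potential customers. Every consumer chooses among at least two firms, and willingness to pay has the same bounded, nonzero distribution everywhere.

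Suppose that the firms at distances $k$ and $k+1$ from a given firm share a mass of at most $B_k$ consumers. This bound forces zero profit under every segmentation if and only if $\sum_k\sup_{j\ge k}B_j^{-1/j}=\infty$, which is the Denjoy--Carleman condition. On a tree with local markets of equal size, zero profit is forced if and only if exponential first-passage percolation does not explode. Positive profit requires an infinite total mass of consumers. Whenever it is possible, firms can extract almost the whole surplus of some local market.

\medskip
\noindent\emph{Keywords:} Market Segmentation, Bertrand Networks, Quasi-analyticity, Explosion
\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

Consumer data can soften competition between sellers of differentiated goods.\footnote{See \cite{Elliott2026} and \cite{Rhodes2024}. The monopoly benchmark is \cite{BBM2015}.} \cite{Xu2026} show that it cannot do so for a homogeneous good: with finitely many firms and bounded willingness to pay (WTP), every equilibrium under every segmentation has zero profit. Some restriction on WTP is known to be necessary.\footnote{\cite{Baye1999} and \cite{Kaplan2000} construct equilibria with positive profit when monopoly revenue is unbounded.} What is the role of the other hypothesis, that the industry is finite?

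We keep WTP bounded and place countably many firms on a network of local markets.\footnote{Finite versions of this structure, without segmentation, are studied by \cite{Babaioff2013} and \cite{Armstrong2022}.} Each local market, taken alone, satisfies the hypotheses of \cite{Xu2026}. In particular, no consumer is captive, and each firm's profit is bounded. Positive profit can arise nevertheless, because a firm may be unable to tell the consumers it loses from a larger group that it wins at a higher price.

For intuition, let firms $k$ and $k+1$ share a mass $B_k$ of consumers, and let prices $p_k$ increase with $k$. Firm $k$ does not want to undercut firm $k-1$ if $p_kB_k\ge p_{k-1}(B_{k-1}+B_k)$. Such prices can stay bounded when $\sum_kB_{k-1}/B_k<\infty$. This calculation ignores price increases, as well as most of what a segmentation can do. Taking both into account gives four results.

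Theorem \ref{thm:ladder} characterizes the networks on which some segmentation sustains positive profit, and shows that on these networks some local market can be almost fully exploited. Theorem \ref{thm:growth}, the main result, gives the exact growth condition that can replace finiteness. For instance, growth of at most $(k\log k)^k$ forces zero profit, whereas growth of $(k(\log k)^{1+\varepsilon})^k$ does not. Theorem \ref{thm:tree} settles all trees whose local markets have comparable sizes. Theorem \ref{thm:comb} exhibits a network where every equilibrium without segmentation has zero profit, yet a segmentation makes every firm profitable. All our examples of positive profit have an infinite total mass of consumers, and Theorem \ref{thm:growth} shows that they must.

\section{Model and Main Results}

An \emph{economy} consists of a countable set $N$ of firms with zero cost, a family $\K$ of finite subsets of $N$ called \emph{local markets}, and masses $b_K\in(0,\infty)$ for $K\in\K$. The consumers of local market $K$ have mass $b_K$ and can buy only from the firms in $K$. We assume that $|K|\ge2$ for every $K$, and that each firm belongs to finitely many local markets. In every local market, WTP $\omega$ has distribution $\mu$ on $[0,1]$, with $\E[\omega]>0$. The upper bound $1$ is a normalization.

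A \emph{segmentation} is a family of measurable maps $\pi_K:[0,1]\to\Delta(\R^K)$. For a consumer of $K$ with WTP $\omega$, the signals $\mathbf m=(m_i)_{i\in K}$ are drawn from $\pi_K(\cdot|\omega)$. Firm $i$ observes only $m_i$, so whatever it learns about $\omega$ or $K$ comes from this signal. Its strategy is a measurable map $\sigma_i:\R\to\Delta(\R_+)$. The consumer buys one unit from a cheapest firm in $K$ if the lowest price is at most $\omega$. Ties are broken by a fixed measurable rule, which may be random and may depend on $K$, on $\omega$ and on the prices. With $q_{K,i}(\mathbf p,\omega)$ denoting her expected payment to firm $i$, profit is
\[
Q_i(\boldsymbol\sigma)=\sum_{K\ni i}b_K\int q_{K,i}(\mathbf p,\omega)\prod_{j\in K}d\sigma_j(p_j|m_j)\,d\pi_K(\mathbf m|\omega)\,d\mu(\omega)<\infty .
\]
Equilibrium means Nash equilibrium. An economy is \emph{competitive} if $Q_i=0$ for all $i$ in every equilibrium under every segmentation. In these terms, \cite{Xu2026} prove that the economy with $N$ finite and $\K=\{N\}$ is competitive.

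We first reduce the problem to a system of integral inequalities. Write $(If)(x):=\int_0^xf(y)\,dy$. Given nondecreasing functions $w_{K,i}:[0,\infty)\to[0,\infty)$, one for each $i\in K\in\K$, put
\[
w_K:=\sum_{i\in K}w_{K,i},\qquad w_j:=\sum_{K\ni j}w_{K,j},\qquad \ell_j:=\sum_{K\ni j}\ \sum_{i\in K\setminus\{j\}}w_{K,i}.
\]
We call the family $w$ a \emph{ladder} if
\begin{equation}\label{eq:ladder}
w_K\le b_K\quad\text{for all }K\in\K,\qquad\qquad \ell_j\le Iw_j\quad\text{for all }j\in N.
\end{equation}
Up to a change of scale, $w_j(x)$ and $\ell_j(x)$ are the masses of consumers that firm $j$ wins and loses at prices within $x$ of the top.

\begin{theorem}\label{thm:ladder}
For any economy, the following are equivalent.
\begin{enumerate}[(a)]
\item The economy is not competitive.
\item There is a ladder that is not identically zero.
\item For every $\varepsilon>0$ there are a segmentation, a pure-strategy equilibrium and a local market $K$ whose consumers pay at least $(1-\varepsilon)b_K\E[\omega]$ in total.
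\end{enumerate}
In particular, competitiveness depends neither on $\mu$ nor on the tie-breaking rule.
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} Fix an equilibrium. For $a\in(0,1]$, let $S_{K,i}(a)$ be the mass of consumers of $K$ who buy from $i$ at a price strictly above $a$. Put
\[
W_j:=\sum_{K\ni j}S_{K,j},\qquad L_j:=\sum_{K\ni j}\ \sum_{i\in K\setminus\{j\}}S_{K,i}.
\]
Following \cite{Xu2026}, let firm $j$ replace each of its prices $p_j$ by $\min\{p_j,a\}$. Nothing changes on the event $p_j\le a$. On the event $p_j>a$, its revenue before the change is $aW_j(a)+\int_a^1W_j$. After the change, it sells at price $a$ to every consumer in its local markets who previously paid more than $a$, and so it earns at least $a(W_j(a)+L_j(a))$ on that event. Hence
\begin{equation}\label{eq:cap}
aL_j(a)\le\int_a^1W_j(t)\,dt\qquad\text{for all }j\in N,\ a\in(0,1].
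\end{equation}
If some firm has positive profit, then $S_{K,i}(a_0)>0$ for some $i\in K\in\K$ and $a_0\in(0,1)$. For all $i\in K\in\K$ define
\begin{equation}\label{eq:fromeq}
w_{K,i}(x):=S_{K,i}\bigl(\max\{a_0,\,1-a_0x\}\bigr).
\end{equation}
These functions are nondecreasing, they are not all zero, and $w_K\le b_K$. As long as $1-a_0x\ge a_0$, inequality \eqref{eq:cap} gives
\[
\ell_j(x)\le \frac1{a_0}\int_{1-a_0x}^1W_j(t)\,dt=(Iw_j)(x).
\]
For larger $x$, the function $\ell_j$ is constant and $Iw_j$ is nondecreasing. So $w$ is a ladder.

\emph{(b) implies (c).} Let $w$ be a nonzero ladder, and let $x_0$ be the infimum of the points at which some component is positive. Since $w$ vanishes on $[0,x_0)$, the shifted family $w(x_0+\cdot)$ is also a ladder. We may therefore assume that
\begin{equation}\label{eq:onset}
\text{for every $x>0$, some component of $w(x)$ is positive.}
\end{equation}
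Fix $\delta\in(0,1/2)$ and let $c:=\sup_K(Iw_K)(\delta)/b_K$. By \eqref{eq:ladder} and \eqref{eq:onset}, $0<c\le\delta$. For $t\in[1-\delta,1)$ define
\[
h_{K,i}(t):=\frac{w_{K,i}(1-t)}{c},\qquad h_j(t):=\sum_{K\ni j}h_{K,j}(t),\qquad H_j(t):=\int_t^1h_j(y)\,dy .
\]
Each $h_j$ is nonincreasing, $\sum_{i\in K}\int_{1-\delta}^1h_{K,i}\le b_K$, and \eqref{eq:ladder} gives
\begin{equation}\label{eq:density}
\sum_{K\ni j}\ \sum_{i\in K\setminus\{j\}}h_{K,i}(t)\le H_j(t).
\end{equation}

For a consumer of $K$, draw numbers $(t_j)_{j\in K}$ independently of $\omega$, as follows. First draw a \emph{designated seller} $i\in K$ and a number $t_i=t\in[1-\delta,1)$ according to the subprobability density $h_{K,i}(t)/b_K$. Then, independently for each $j\in K\setminus\{i\}$, draw $t_j$ from the density $h_j(\cdot)/H_j(t)$ on $(t,1)$. This is well defined, because $h_{K,i}(t)>0$ implies $H_j(t)>0$ by \eqref{eq:density}. With the remaining probability, set $t_j=0$ for all $j\in K$. Firm $j$'s signal is the pair $(\omega,t_j)$, coded as a real number by a Borel isomorphism. We claim that it is an equilibrium for each firm $j$ to charge $t_j\omega$.

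If $t_j\omega=0$, the rivals of $j$ charge zero and no price earns anything. So fix $\omega>0$ and consider the signals $t_j=y\in[1-\delta,1)$. Summed over the local markets of $j$, the consumers for whom $j$ is the designated seller have density $h_j(y)$ in $y$. Those for whom another firm is the designated seller, with number $t<y$, have joint density in $(t,y)$ equal to
\[
\sum_{K\ni j}\ \sum_{i\in K\setminus\{j\}}h_{K,i}(t)\,\frac{h_j(y)}{H_j(t)}\le h_j(y),
\]
where $0/0=0$. Charging $y\omega$ yields revenue density $\omega yh_j(y)$. Suppose that $j$ charges $z\omega$ instead, and count all ties in its favor.
\begin{itemize}
\item If $z<y$, it gains only consumers with $t\in[z,y)$. Since $z\le1$, its revenue density is at most $\omega z(1+y-z)h_j(y)\le\omega yh_j(y)$.
\item If $y<z<1$, it sells only when it is the designated seller and every rival $k$ has $t_k\ge z$. There is at least one rival $k$. As $h_k$ is nonincreasing, the conditional probability of $t_k\ge z$ is $H_k(z)/H_k(y)\le(1-z)/(1-y)$. Also $z(1-z)\le y(1-y)$, because $1/2<y<z$. The revenue density is again at most $\omega yh_j(y)$.
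\item If $z\ge1$, it sells nothing.
\end{itemize}
Integrating over $(\omega,y)$ and over any randomization in $z$ proves the claim.

In this equilibrium,
\begin{equation}\label{eq:profit}
Q_j\ge(1-\delta)\,\E[\omega]\,\frac{(Iw_j)(\delta)}{c}\qquad\text{for every }j\in N.
\end{equation}
Likewise, the consumers of $K$ pay at least $(1-\delta)\E[\omega](Iw_K)(\delta)/c$. By the definition of $c$, this is at least $(1-\delta)^2b_K\E[\omega]$ for some $K$. Taking $\delta$ small gives (c).
\end{proof}

We now ask how fast an economy must grow to carry a nonzero ladder. For a sequence $B_0,B_1,\dots$ of positive numbers, consider the condition
\begin{equation}\label{eq:DC}
\sum_{k\ge1}\ \sup_{j\ge k}B_j^{-1/j}=\infty .
\end{equation}
By the Denjoy--Carleman theorem, \eqref{eq:DC} says that smooth functions whose $k$th derivatives are bounded by $C^{k+1}B_k$, for some constant $C$, are determined by their Taylor series at a point \citep[Theorem 1.3.8]{Hormander1990}. We need a version for integral inequalities. Its proof adapts the real-variable method of \cite{Bang1953}.

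\begin{lemma}\label{lem:DC}
Assume \eqref{eq:DC}. If measurable functions $\varphi_k:[0,\infty)\to[0,B_k]$ satisfy $\varphi_k\le I\varphi_{k+1}$ for all $k\ge0$, then they all vanish identically.
\end{lemma}

\begin{proof}
Iteration gives $\varphi_j(x)\le B_kx^{k-j}/(k-j)!$ for $k>j$. This proves the lemma if $\liminf_kB_k^{1/k}<\infty$, so assume $B_k^{1/k}\to\infty$.

We pass to the log-convex minorant of $(B_k)$. Put $n_0=0$. Given $n_{l-1}$, let $r_l$ be the minimum of $(B_n/B_{n_{l-1}})^{1/(n-n_{l-1})}$ over $n>n_{l-1}$, and let $n_l$ attain it. Then $r_1\le r_2\le\cdots$. Put $\tau_k:=1/r_l$ for $n_{l-1}<k\le n_l$. The sequence $(\tau_k)$ is nonincreasing, and $B_j\ge B_0/(\tau_1\cdots\tau_j)$, with equality at each $j=n_l$. It follows that
\begin{equation}\label{eq:hull}
B_j\ge B_{n_l}\,r_l^{\,j-n_l}\qquad\text{for }j\le n_l,
\end{equation}
and that $\sup_{j\ge k}B_j^{-1/j}\le\max\{1,1/B_0\}(\tau_1\cdots\tau_k)^{1/k}$. Carleman's inequality states that $\sum_k(\tau_1\cdots\tau_k)^{1/k}\le e\sum_k\tau_k$, so \eqref{eq:DC} implies $\sum_k\tau_k=\infty$. Equivalently,
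\[
\sum_{l\ge1}s_l=\infty,\qquad\text{where }s_l:=\frac{n_l-n_{l-1}}{er_l}.
\]

Let $g_j:=\min\{B_j,I\varphi_{j+1}\}$. Then $g_j$ is nondecreasing, $g_j(0)=0$, $\varphi_j\le g_j\le B_j$, and
\begin{equation}\label{eq:increment}
g_j(x+s)\le g_j(x)+\int_x^{x+s}g_{j+1}(y)\,dy\qquad\text{for }x,s\ge0.
\end{equation}
For $l\ge1$, let $P(l,x)$ be the statement
\[
g_j(x)\le B_{n_l}(er_l)^{j-n_l}\qquad\text{for all }0\le j\le n_l .
\]
If $P(l,x)$ holds, then
\[
g_j(x+s)\le B_{n_l}(er_l)^{j-n_l}\exp(er_ls)\qquad\text{for all }s\ge0,\ 0\le j\le n_l .
\]
Indeed, this is true for $j=n_l$ because $g_{n_l}\le B_{n_l}$, and \eqref{eq:increment} carries it from $j+1$ to $j$. Now take $l\ge2$, $s=s_l$ and $j\le n_{l-1}$. The right side becomes
\[
B_{n_{l-1}}(er_l)^{j-n_{l-1}}\le B_{n_{l-1}}(er_{l-1})^{j-n_{l-1}} .
\]
So $P(l,x)$ implies $P(l-1,x+s_l)$.

Since $P(L,0)$ holds for every $L$, we obtain $P(l,s_{l+1}+\dots+s_L)$ for all $L>l\ge1$. The series diverges and each $g_j$ is nondecreasing, so $P(l,x)$ holds for all $l$ and $x$. By \eqref{eq:hull}, $g_j(x)\le e^{j-n_l}B_j$ whenever $n_l\ge j$. Letting $l\to\infty$ gives $g_j=0$.
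\end{proof}

An \emph{exhaustion} is a sequence of finite sets $A_0\subseteq A_1\subseteq\cdots$ with union $N$, such that every local market that meets $A_k$ is contained in $A_{k+1}$. In a connected network, the balls around any firm form an exhaustion. The $k$th \emph{boundary} consists of the local markets that meet both $A_k$ and its complement.

The \emph{line with masses $(B_k)$} is the economy with firms $0,1,2,\dots$ and local markets $\{k,k+1\}$ of mass $B_k$. For the exhaustion $A_k=\{0,\dots,k\}$, its $k$th boundary has mass exactly $B_k$.

\begin{theorem}\label{thm:growth}
Let $B_0,B_1,\dots$ be positive numbers.
\begin{enumerate}[(i)]
\item If \eqref{eq:DC} holds, then an economy is competitive whenever it has an exhaustion whose $k$th boundary has total mass at most $B_k$ for every $k$.
\item If \eqref{eq:DC} fails, then the line with masses $(B_k)$ has a segmentation and an equilibrium in which every firm earns positive profit.
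\item If $\sum_kB_{k-1}/B_k<\infty$, then for each $\varepsilon>0$ this line has a segmentation and an equilibrium in which every firm earns positive profit and $Q_k\ge(1-\varepsilon)B_k\E[\omega]$ for all but finitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $w$ be a ladder. Let $v_k$ be the sum of $w_K$ over the local markets contained in $A_k$, and let $f_k\le B_k$ be the sum of $w_K$ over the $k$th boundary. Both sums are finite. Summing \eqref{eq:ladder} over $j\in A_k$ and using $|K|\ge2$, we get
\[
v_k\le\sum_{K\subseteq A_k}(|K|-1)w_K\le\sum_{j\in A_k}\ell_j\le I(v_k+f_k).
\]
Put $V:=I(v_k+f_k)$ and $\varphi_k(x):=e^{-x}f_k(x)$. Then $V'\le V+f_k$ almost everywhere, that is, $(e^{-x}V)'\le\varphi_k$. Therefore
\begin{equation}\label{eq:gronwall}
e^{-x}v_k(x)\le(I\varphi_k)(x).
\end{equation}
Every local market in the $k$th boundary is contained in $A_{k+1}$, so $f_k\le v_{k+1}$. With \eqref{eq:gronwall}, this gives $\varphi_k\le I\varphi_{k+1}$. By Lemma \ref{lem:DC} all the $\varphi_k$ vanish, and by \eqref{eq:gronwall} so do all the $v_k$. Each local market lies in some $A_k$, hence $w=0$. By Theorem \ref{thm:ladder}, the economy is competitive.

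For the other two parts, suppose that $\gamma>0$ and a summable positive sequence $(\eta_k)_{k\ge1}$ satisfy
\begin{equation}\label{eq:steps}
\frac{\gamma}{\eta_1\cdots\eta_k}\le B_k\qquad\text{for all }k\ge0.
\end{equation}
Let $U_l$ be independent and uniform on $[0,\eta_l]$, and let $R_k:=\sum_{l>k}U_l$.\footnote{Infinite convolutions of uniform densities are the classical way to build compactly supported functions with prescribed bounds on their derivatives. See \citet[Section 1.3]{Hormander1990}.} Define
\[
w_{\{k,k+1\},k}(x):=\frac{\gamma}{\eta_1\cdots\eta_k}\Pr(R_k\le x),\qquad w_{\{k,k+1\},k+1}:=0 .
\]
Then $w_k=w_{\{k,k+1\}}\le B_k$, $\ell_0=0$, and $\ell_k=w_{k-1}$ for $k\ge1$. Since
\[
\Pr(R_{k-1}\le x)=\frac1{\eta_k}\int_0^{\eta_k}\Pr(R_k\le x-u)\,du\le\frac1{\eta_k}\int_0^x\Pr(R_k\le y)\,dy,
\]
we have $w_{k-1}\le Iw_k$, so $w$ is a ladder. Moreover $w_k(x)>0$ for all $k$ and all $x>0$. To see this, note that a sufficiently distant tail of $\sum_lU_l$ is surely below $x/2$, and the finitely many other terms sum to less than $x/2$ with positive probability. Thus \eqref{eq:onset} holds, and by \eqref{eq:profit} every firm earns positive profit in the equilibrium built from $w$.

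(ii) Take $\eta_k:=\sup_{j\ge k}B_j^{-1/j}$ and $\gamma:=\min\{1,B_0\}$. The sequence is summable because \eqref{eq:DC} fails. It is nonincreasing, so $\eta_1\cdots\eta_k\ge\eta_k^k\ge1/B_k$ for $k\ge1$. This gives \eqref{eq:steps}.

(iii) Take $\eta_k:=B_{k-1}/B_k$ and $\gamma:=B_0$, so that \eqref{eq:steps} holds with equality. Then $w_k(x)=B_k$ for $x\ge\rho_k:=\sum_{l>k}\eta_l$. As $c\le\delta$, inequality \eqref{eq:profit} gives $Q_k\ge(1-\delta)(1-\rho_k/\delta)B_k\E[\omega]$. Choose $\delta<\varepsilon$ and note that $\rho_k\to0$.
\end{proof}

Every economy has an exhaustion, and constant sequences satisfy \eqref{eq:DC}. So every economy of finite total mass is competitive, whatever the number of firms. Part (i) also covers exponential growth, and hence lattices and regular trees with bounded masses. If $B_k=(k(\log k)^s)^k$ for large $k$, then \eqref{eq:DC} holds exactly when $s\le1$. Part (iii) applies to $B_k=(k!)^2$.

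Large local markets are not needed for positive profit, because the growth can come from the number of rivals. A \emph{tree economy} is one in which $\K$ is the edge set of an infinite tree on $N$. Give the edges independent exponential lengths with a common rate $\lambda>0$. The tree is \emph{explosive} if, with positive probability, some infinite self-avoiding path has finite length. By scaling, this property does not depend on $\lambda$.

\begin{theorem}\label{thm:tree}
A tree economy with $0<\inf_Kb_K\le\sup_Kb_K<\infty$ is competitive if and only if the tree is not explosive.
\end{theorem}

\begin{proof}
The inequalities $\ell_j\le Iw_j$ are homogeneous, so by Theorem \ref{thm:ladder} we may assume $b_K=1$ for all $K$. Fix a root $o$. Let $C(v)$ be the set of children of $v$. For $v\ne o$, let $v^-$ be its parent and let $K_v:=\{v^-,v\}$.

Let $F_v^{(k)}(x)$ be the probability that some descending path of $k$ edges from $v$ has length at most $x$. Then $F^{(0)}_v=1$, and independence gives
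\begin{equation}\label{eq:fpp}
F_v^{(k+1)}=1-\prod_{u\in C(v)}\bigl(1-JF_u^{(k)}\bigr),\qquad (Jf)(x):=\int_0^x\lambda e^{-\lambda(x-y)}f(y)\,dy .
\end{equation}
By K\"onig's lemma, the decreasing limit $F_v(x)$ of $F_v^{(k)}(x)$ is the probability that some infinite descending path from $v$ has length at most $x$. Every infinite self-avoiding path eventually descends. So the tree is explosive if and only if $F_v\not\equiv0$ for some $v\ne o$.

Suppose that the tree is explosive, and take $\lambda=1$. Passing to the limit in \eqref{eq:fpp} gives $F_v\le\sum_{u\in C(v)}IF_u$. Hence $w_{K_v,v^-}:=F_v$ and $w_{K_v,v}:=0$ define a nonzero ladder, and the economy is not competitive.

Conversely, suppose that the economy is not competitive, and take a ladder satisfying \eqref{eq:onset}. In this ladder sales may go to either end of an edge, and the first step is to remove one direction. Write $d_v:=w_{K_v,v^-}$ and $s_v:=w_{K_v,v}$, with $d_o=s_o=0$. At each vertex $v$, including the root, \eqref{eq:ladder} reads
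\[
d_v+\sum_{u\in C(v)}s_u\le Is_v+\sum_{u\in C(v)}Id_u .
\]
From now on, work on $[0,1]$. There $I^2s_u\le s_u/2$, because $s_u$ is nondecreasing. The functions $y_v:=d_v-Is_v$ therefore satisfy
\begin{equation}\label{eq:net}
y_v\le\sum_{u\in C(v)}\bigl(Iy_u+I^2s_u-s_u\bigr)\le\sum_{u\in C(v)}Iy_u-\frac12\sum_{u\in C(v)}s_u .
\end{equation}
Suppose that $y_v\le0$ for all $v$. If $d_v=s_v=0$, then $y_v=0$, so \eqref{eq:net} forces $s_u=0$ for each child $u$, and then $0\le d_u=y_u\le0$. By induction from the root, the ladder vanishes on $[0,1]$, contrary to \eqref{eq:onset}. So the positive parts $y_v^+$ are not all zero. They satisfy $y_v^+\le1$ and, by \eqref{eq:net}, $y_v^+\le\sum_{u\in C(v)}Iy_u^+$.

Now take $\lambda=2$ and $z_v(x):=\frac12e^{-2x}y_v^+(x)\in[0,\frac12]$. Then
\[
\sum_{u\in C(v)}(Jz_u)(x)=e^{-2x}\sum_{u\in C(v)}(Iy_u^+)(x)\ge2z_v(x).
\]
We have $F_v^{(0)}\ge z_v$. If $F_u^{(k)}\ge z_u$ for all $u$, then \eqref{eq:fpp} gives
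\[
F_v^{(k+1)}\ge1-\exp\Bigl(-\sum_{u\in C(v)}Jz_u\Bigr)\ge1-e^{-2z_v}\ge z_v .
\]
Thus $F_v\ge z_v$ for all $v$. Some $z_v$ is nonzero while $z_o=0$, so the tree is explosive.
\end{proof}

Heavy-tailed numbers of rivals are enough to cross the threshold.

\begin{corollary}
Consider unit masses on the edges of a Galton--Watson tree. Suppose that the number of children $\xi\ge1$ satisfies $c_1k^{-\alpha}\le\Pr(\xi\ge k)\le c_2k^{-\alpha}$ for all $k\ge1$, where $\alpha,c_1,c_2>0$. Almost surely, the economy is competitive if $\alpha\ge1$, and it is not competitive if $\alpha<1$.
\end{corollary}

\begin{proof}
Let $\psi(s):=\E[s^\xi]$, so that $\psi(s)<s$ on $(0,1)$. A tree is non-explosive exactly when the subtrees at all children of its root are. The probability of this event is thus a fixed point of $\psi$, and so it is $0$ or $1$.

Add an edge above the root, and regard each edge as an individual whose lifetime is its length. This gives a Markov branching process with generating function $\psi$. Such a process explodes with positive probability if and only if $\int_{1/2}^1ds/(s-\psi(s))<\infty$ \citep[Chapter V, Theorem 9.1]{Harris1963}. As $t\downarrow0$, the quantity
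\[
1-\psi(1-t)=t\sum_{k\ge1}\Pr(\xi\ge k)(1-t)^{k-1}
\]
is of order $t^\alpha$ if $\alpha<1$, and is $O(t\log(1/t))$ if $\alpha\ge1$. So the integral is finite exactly when $\alpha<1$, and Theorem \ref{thm:tree} applies.
\end{proof}

If every signal reveals the consumer's local market, the game splits into separate local markets and all profits are zero by \cite{Xu2026}. Profits can also be zero at the other extreme, \emph{no segmentation}, where all signals equal one constant. The last result shows that partial information may then still make every firm profitable.

\begin{theorem}\label{thm:comb}
There is a tree economy in which all profits are zero in every equilibrium with no segmentation, while some segmentation has an equilibrium in which every firm earns positive profit.
\end{theorem}

\begin{proof}
Start from the line with masses $B_k=(k!)^2$, and put $c_k:=B_{k-1}+B_k\ge1$, where $B_{-1}:=0$. For each $k$, add a firm $k'$ and a local market $\{k,k'\}$ of mass $4c_k^3$.

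Let $w$ be the ladder on the line from the proof of Theorem \ref{thm:growth}(iii). The functions $\tilde w_k(x):=w_k(x/2)$ satisfy $\tilde w_{k-1}\le\frac12I\tilde w_k$. Assign $\tilde w_k$ to firm $k$ in $\{k,k+1\}$, assign $\min\{4c_k^3,\frac12I\tilde w_k\}$ to firm $k'$ in $\{k,k'\}$, and let all other components be zero. This is a ladder, and every firm has a component that is positive at every $x>0$. By \eqref{eq:profit}, every firm earns positive profit in the associated equilibrium.

Now fix an equilibrium with no segmentation, and fix $k$. Let $S(a)$ be the mass of consumers of $\{k,k'\}$ who pay more than $a$. Adding \eqref{eq:cap} for firms $k$ and $k'$ gives
\[
aS(a)\le V(a):=c_k+\int_a^1S(t)\,dt .
\]
So $(aV)'=V-aS\ge0$ almost everywhere, and $V(a)\le V(1)/a=c_k/a$. The total revenue in $\{k,k'\}$ is therefore $\int_0^1S\le4c_k^3a+c_k/a$ for every $a\in(0,1]$. Taking $a=1/(2c_k)$ gives $Q_{k'}\le4c_k^2$.

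With no segmentation, the probability $\theta_k(a)$ that both $p_k$ and $\omega$ exceed $a$ is the same in all local markets of firm $k$. Firm $k'$ can earn at least $4c_k^3a\theta_k(a)$ by charging $a$, so $\theta_k(a)\le1/(ac_k)$. Hence the mass of consumers of $\{k,k+1\}$ who pay more than $a$ is at most $B_k\theta_k(a)\le1/a$.

If some profit were positive, \eqref{eq:fromeq} would define a nonzero ladder with $w_{\{k,k+1\}}\le1/a_0$ for all $k$. It would also be a ladder for the economy in which each $\{k,k+1\}$ has mass $1/a_0$ and each $\{k,k'\}$ keeps its mass. That economy has the exhaustion $A_k=\{0,0',\dots,k,k'\}$, whose boundaries have constant mass. It is competitive by Theorem \ref{thm:growth}(i), which contradicts Theorem \ref{thm:ladder}.
\end{proof}

\section{Discussion and Future Work}

Theorem \ref{thm:growth}(i) contains the theorem of \cite{Xu2026}, which builds on the result of \cite{Jann2015} for correlated equilibrium. It also contains the result that a finite Bertrand network with no captive buyers and no segmentation has zero profit (\citealt[Theorem 4.5]{Babaioff2013}; see also \citealt{Hajiaghayi2026}). Theorem \ref{thm:growth}(ii) shows that no weaker bound on the boundary masses would do. Unlike those of \cite{Baye1999}, our equilibria with positive profit use bounded prices.

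Several tools are borrowed. The price cap behind \eqref{eq:cap} is the deviation used by \cite{Xu2026}. Uniform deviations of this kind also drive the bounds of \cite{BBM2017,BBM2021}, and our device of drawing the losers' signals independently beyond the winner's follows their constructions. Here the device has to balance infinitely many asymmetric firms, with no captive consumer to support the highest prices. For spherically symmetric trees, \cite{Pemantle1994} characterize explosion through the same log-convex minorant that appears in Lemma \ref{lem:DC}. In particular, if each vertex of generation $k-1$ has $f(k)$ children and $f$ is nondecreasing, they show that the tree is explosive exactly when $\sum_k1/f(k)<\infty$. By Theorem \ref{thm:tree}, with unit masses this is also the condition for positive profit to be attainable. In economic terms, the incentive to undercut is passed from firm to firm and never comes to rest, much as debt is passed on in models of overlapping generations \citep{Shell1971}.

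For networks with cycles, Theorem \ref{thm:ladder} gives an exact criterion, but we do not have a geometric one. Explosion is not the answer there. Take layers of $1,4,9,\dots$ firms, and let each pair of firms in consecutive layers share a unit mass. Always following the shortest edge into the next layer gives a path of finite expected length. Yet the boundary masses grow polynomially, so the economy is competitive. It remains open to find a criterion that covers such networks and reduces to explosion on trees.

\end{document}
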